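\documentclass[3p,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\phi}{\varphi}

\begin{document}
\begin{frontmatter}

\title{Peer Oversight of Unequal Harms: Exactly When $k$ Agents Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mohsen and Naumov proved that if control over a sequential decision mechanism can be distributed so that $k$ agents are responsible for every harmful outcome, then $k$ agents suffice and a distribution can be found in polynomial time. This article determines how far their theorem extends to harms of unequal severity. A policy gives each harm its own required number of responsible agents, the largest being $k$, and says which harms count as improvements on which. An explicit criterion divides all policies into two classes. For a fixed policy in the first class, which includes the original setting, $k$ agents suffice whenever the policy can be met, and a distribution is found in linear time. For every other policy, existence of a distribution is NP-complete and a mechanism with $n$ nodes may need $\Omega(n)$ agents. If no harm counts as an improvement on another, unequal requirements always fall in the second class, although $k$ agents still suffice on trees. Finally, higher-order responsibility is shown not to increase the attainable degree of uniform oversight.
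\end{abstract}

\begin{keyword}
counterfactual responsibility \sep peer oversight \sep mechanism design \sep dichotomy theorem \sep higher-order responsibility
\end{keyword}

\end{frontmatter}

\section{Introduction}

This article asks how many agents a decision process needs if graver harms must be overseen by more agents than lighter ones. An example shows that the answer depends on what an agent must have been able to achieve in order to count as responsible.

\subsection{Two Harms, Three Agents}

Three industrial sites, numbered modulo 3, surround a lake. Site $i$ has a factory $t_i$, a storage tank $b_i$, and a treatment plant $r_i$. A batch of waste appears at one of the factories. Factory $t_i$ sends it either to its own plant $r_i$ or to the neighbouring tank $b_{i+1}$. Tank $b_i$ either pumps it to plant $r_i$ or empties it into the lake, which kills the fish. A plant either treats it fully, which is harmless, or treats it partially, which causes an algal bloom. Each of the nine facilities may be placed under the control of any agent.

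Call an agent {\em responsible} for a harm if, at some moment before the harm occurred, the agent had a strategy that avoided all harm regardless of what the others did. This is a standard reading \citep{y19,bfm21} of the principle of alternative possibilities discussed by \citet{f69}. A mechanism ensures {\em $k$-oversight} if at least $k$ agents are responsible whenever harm occurs. \citet{mn26}, who introduced this notion, proved that if $k$-oversight is attainable at all, then it is attainable with $k$ agents.

Suppose that a regulator wants one responsible agent for a bloom and two for the death of the fish. One might expect two agents to be enough.

\begin{proposition}\label{three}
The regulator's requirement can be met with three agents, but not with two.
\end{proposition}
\begin{proof}
Give site $i$ to agent $i$. Each agent can then avoid harm from any of its facilities. Every batch passes through a factory, and a batch that kills the fish passes through two sites. Hence the requirement is met.

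Now take any arrangement that meets it, and consider a batch that goes from $t_i$ to $b_{i+1}$ and into the lake. An agent controlling neither facility could not have stopped this batch. Thus two different agents control them, and each can avoid harm from its own facility. The agent at $b_{i+1}$ can do so only by controlling $r_{i+1}$. The agent at $t_i$ cannot rely on the tank, so it must control $r_i$. Therefore any two of the three plants have different controllers.
\end{proof}

\subsection{Improving on an Outcome}

The definition above holds nobody responsible for the dead fish merely because they could have turned that outcome into a bloom. The regulator may take a different view and declare a bloom to be an {\em improvement} on the death of the fish. An agent is then responsible for an outcome if it could have guaranteed either no harm or an improvement on that outcome.

\begin{proposition}\label{two}
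If a bloom is an improvement on the death of the fish, then two agents can meet the regulator's requirement.
\end{proposition}
\begin{proof}
Give the factories and the plants to one agent and the tanks to another. From the outset, the first can avoid all harm and the second can keep the fish alive. So the first is responsible for a bloom and both are responsible for the death of the fish.
\end{proof}

The regulator thus makes two choices: a {\em demand} for each harm, that is, a required number of responsible agents, and an improvement relation between harms. Together these form a {\em policy}. We assume only that no harm improves on itself. In particular, the relation may have cycles, as happens when the victims of each harm judge the other harms to be preferable.

\subsection{Contribution}

\citet{mn26} treat the policies with a constant demand and an empty improvement relation. They leave open both outcome-dependent demands and oversight under higher-order responsibility. We address both questions.

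Our main result classifies all policies. Let $k$ be the largest demand. Definition~\ref{tame} singles out the {\em tame} policies. If the improvement relation has no cycles, a policy is tame exactly when each harm improves on all harms of higher demand.

Theorem~\ref{easy} shows that whenever a tame policy can be met, it can be met with $k$ agents. For a fixed tame policy, a suitable distribution of control is found, or shown not to exist, in linear time. This contains both theorems of \citet{mn26}.

Theorem~\ref{hard} shows that the statement extends to no other policy. For each fixed policy that is not tame, an acyclic mechanism with $n$ nodes may need $\Omega(n)$ agents, deciding whether the policy can be met is NP-complete, and the least number of agents is NP-hard to approximate within $n^{1-\varepsilon}$.

Under the original notion of responsibility, where the improvement relation is empty, only constant demands are tame. Theorem~\ref{trees} shows that, for this notion, $k$ agents nevertheless suffice for arbitrary demands if the mechanism is a tree. Theorem~\ref{higher} shows that if $k$-oversight is attainable when responsibility of all orders is counted, then it is attainable with $k$ agents and ordinary responsibility.

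\section{Mechanisms, Policies, and Peer Oversight}

Our mechanisms are those of \citet{mn26}.

\begin{definition}
A {\bf\em mechanism} $M=(V,E,Q,H,A,\{C_a\}_{a\in A})$ consists of a finite directed graph $(V,E)$, a nonempty set $Q\subseteq V$ of {\bf\em initial} nodes, a set $H$ of {\bf\em harmful} sinks of the graph, a set $A$ of {\bf\em agents}, and pairwise disjoint sets $C_a$ of non-sink nodes. Agent $a$ {\bf\em controls} the nodes of $C_a$. A {\bf\em redistribution} of $M$ is any mechanism with the same $V$, $E$, $Q$, and $H$.
\end{definition}

Non-sink nodes are called {\em decision} nodes, and sinks outside $H$ are called {\em safe}. A decision node need not be controlled by anyone. Paths are finite, may repeat nodes, and may consist of a single node. A {\em history} is a path that starts in $Q$. It is {\em harmful} if it ends in $H$.

\begin{definition}
A {\bf\em strategy} $s$ of agent $a$ selects a successor $s(u)$ of each node $u\in C_a$. A path {\bf\em follows} $s$ if each of its steps from a node $u\in C_a$ goes to $s(u)$. The strategy {\bf\em avoids} a set $X\subseteq H$ from a node $u$ if no path that starts at $u$ and follows $s$ ends in $X$. If such a strategy exists, then $a$ {\bf\em can avoid} $X$ from $u$.
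\end{definition}

The following facts are essentially Lemmas 1--3 of \citet{mn26}.

\begin{lemma}\label{basic}
Let a strategy $s$ of agent $a$ avoid $X$ from $u$. Then:
\begin{enumerate}
\item $u\notin X$;
\item $s$ avoids $X$ from $s(u)$ if $u\in C_a$, and from every successor of $u$ if $u\notin C_a$;
\item if $u$ has a successor in $X$, then $u\in C_a$;
\item on any path through $u$ that ends in $X$, the last node from which $a$ can avoid $X$ belongs to $C_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
For item 1, consider the one-node path. For item 2, a path that follows $s$ from the successor in question still follows $s$ when $u$ is put in front of it. Items 3 and 4 are consequences of items 1 and 2.
\end{proof}

A set of nodes is {\em closed} if it contains every decision node all of whose successors it contains. Let $Y^+$ be the least closed superset of $Y$.

\begin{lemma}\label{doomed}
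Let $X\subseteq H$. No agent can avoid $X$ from a node of $X^+$. An agent that controls all decision nodes can avoid $X$ from every node outside $X^+$.
\end{lemma}
\begin{proof}
By Lemma~\ref{basic}, the nodes from which a given agent cannot avoid $X$ form a closed superset of $X$. For the second statement, each decision node outside $X^+$ has a successor outside $X^+$, which the agent can select.
\end{proof}

\begin{definition}
A {\bf\em policy} $P=(H,\prec,d)$ consists of a finite nonempty set $H$, an irreflexive relation $\prec$ on $H$, and a {\bf\em demand} function $d:H\to\{1,2,\dots\}$. We write
$$k=\max_{x\in H}d(x),\qquad F(x)=\{y\in H\mid y\not\prec x\}.$$
\end{definition}

Read $y\prec x$ as ``$y$ is an improvement on $x$''. Thus $F(x)$ is the set of harms that fail to improve on $x$, and $x\in F(x)$. A policy is applied to mechanisms whose set of harmful sinks is $H$. Some of these sinks may be unreachable.

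\begin{definition}
An agent is {\bf\em responsible} along a history ending in $x\in H$ if it can avoid $F(x)$ from some node of the history. A mechanism {\bf\em meets} $P$ if, for every $x\in H$, at least $d(x)$ agents are responsible along every history ending in $x$. A mechanism $M$ is {\bf\em feasible} for $P$ if some redistribution of $M$ meets $P$. The least number of agents in such a redistribution is denoted by $\alpha_P(M)$; it is $\infty$ if $M$ is not feasible.
\end{definition}

If $\prec$ is empty and $d$ is constant, meeting $P$ is exactly ensuring $k$-oversight. By item 4 of Lemma~\ref{basic}, an agent that controls nothing is never responsible. Hence $\alpha_P(M)\le|V|$ for every feasible $M$.

A {\em cycle} of a policy is a set of $r\ge2$ harms that can be listed so that $x_1\prec x_2\prec\dots\prec x_r\prec x_1$.

\begin{definition}\label{tame}
A policy is {\bf\em regular} if
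\begin{enumerate}
\item[\rm(R1)] $d(x)<d(y)$ implies $x\prec y$;
\item[\rm(R2)] every harm that lies on a cycle has demand $1$;
\item[\rm(R3)] none of the sets $F(z)$, $z\in H$, contains a cycle.
\end{enumerate}
A policy is {\bf\em tame} if it is regular or $k=1$.
\end{definition}

A policy without cycles is tame if and only if it satisfies (R1). So the policy of Proposition~\ref{two} is tame and that of Proposition~\ref{three} is not. For an example with a cycle, take two harms of demand 1 that improve on each other and on a harm $y$ of demand 2. This policy is regular. Adding a harm $z\prec y$ of demand 1 that is unrelated to the first two violates (R3).

\section{First Result: Tame Policies Need Only $k$ Agents}

Fix a policy $P$ and a mechanism $M$. We first derive a necessary condition for feasibility that is valid for all policies. We then show that it is sufficient for regular ones. The condition uses a variant of the ranking functions of \citet{mn26}, in which the values grow towards harm and different harms lie at different heights.

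\begin{definition}\label{level}
For $X\subseteq H$, an {\bf\em $X$-level function} is a map $\phi:V\to\{0,1,2,\dots\}$ such that
\begin{enumerate}
\item $\phi(x)\ge d(x)$ for all $x\in X$;
\item $\phi(v)\le\phi(u)+1$ for all edges $(u,v)$;
\item every decision node $u$ has a successor $v$ with $\phi(v)\le\phi(u)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{least}
There is a pointwise least $X$-level function $\nu_X$, and it can be computed in time $O(|V|+|E|+k)$. It is the same for all redistributions of $M$. If $X\subseteq X'$, then $\nu_X\le\nu_{X'}$.
\end{lemma}
\begin{proof}
Let $\mathit{pre}(Y)$ be the set of nodes that have a successor in $Y$. Put $Y_{k+1}=\varnothing$ and, for $i=k,\dots,1$,
$$Y_i=\big(Y_{i+1}\cup \mathit{pre}(Y_{i+1})\cup\{x\in X\mid d(x)=i\}\big)^+ .$$
These sets are closed and $Y_{i+1}\subseteq Y_i$. Let $\nu_X(u)$ be the largest $i$ with $u\in Y_i$, or $0$ if there is none.

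Item 1 of Definition~\ref{level} is immediate. If $(u,v)\in E$ and $\nu_X(v)=i+1\ge2$, then $u\in\mathit{pre}(Y_{i+1})\subseteq Y_i$, which gives item 2. A decision node $u$ lies outside the closed set $Y_{\nu_X(u)+1}$, so one of its successors does too. This gives item 3.

For any $X$-level function $\phi$, we show by downward induction that $\phi\ge i$ on $Y_i$. The inequality holds on the three sets in the displayed union by the induction hypothesis, item 2, and item 1. It passes to the closure because $\{u\mid\phi(u)\ge i\}$ is closed by item 3. Thus $\nu_X\le\phi$.

To compute the sets, maintain a single growing set and, for each decision node, the number of its successors not yet in that set. When a node is added in round $i$, scan its incoming edges and decrease the counters of their tails. A tail whose counter reaches zero is added in round $i$. The other tails are scheduled for round $i-1$, and nodes already added are skipped. Each edge is scanned at most once, which gives the time bound.

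Finally, Definition~\ref{level} does not mention control, and each $X'$-level function is an $X$-level function.
\end{proof}

We state the central lemma for sets of histories, so that it also applies to higher-order responsibility. A {\em plan} of agent $a$ assigns to each history ending in $C_a$ a successor of its last node. Every strategy is a plan. For a set $G$ of harmful histories, agent $a$ {\em can exclude} $G$ after a history $\pi$ if it has a plan such that no member of $G$ with prefix $\pi$ obeys the plan at all steps after $\pi$. Every history counts as its own prefix. In particular, nobody can exclude $G$ after a member of $G$.

\begin{lemma}\label{deviation}
Let $X\subseteq H$ and let $G_0\supseteq G_1\supseteq\cdots$ be sets of harmful histories. Suppose that for every history $\pi$ ending in some $x\in X$ there is an index $j$ such that $\pi\in G_j$ and at least $d(x)$ agents can each exclude $G_j$ after some prefix of $\pi$. Then $\nu_X$ vanishes on $Q$.
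\end{lemma}
\begin{proof}
Let $\beta_a(\pi)$ be the least $j$ such that $a$ can exclude $G_j$ after $\pi$, or $\infty$ if there is none. Let $\pi$ end at a decision node $u$. If $u\notin C_a$, then $\beta_a(\pi v)\le\beta_a(\pi)$ for every successor $v$ of $u$, as witnessed by the same plan. If $u\in C_a$, then this inequality holds for at least one successor: the one that the plan selects, or any successor if $\beta_a(\pi)=\infty$. At most one agent controls $u$. Hence we can fix a successor $\sigma(\pi)$ of $u$ such that
$$\beta_a(\pi\sigma(\pi))\le\beta_a(\pi)\quad\text{for all agents }a.$$
Call a step from $\pi$ to $\pi v$ a {\em deviation} if $v\ne\sigma(\pi)$. Along any history, $\beta_a$ can increase only at a deviation from a node of $C_a$.

Let $\pi$ end in $x\in X$ and take $j$ as in the hypothesis. Since $\pi$ belongs to all of $G_0,\dots,G_j$, we have $\beta_a(\pi)>j$ for every agent $a$. For at least $d(x)$ agents, $\beta_a$ is at most $j$ on some prefix of $\pi$. Each of these agents therefore has a deviation in $\pi$ from a node that it controls. The control sets are disjoint, so $\pi$ has at least $d(x)$ deviations.

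Let $\phi(u)$ be the least number of deviations in a history ending at $u$, or $k$ if that number exceeds $k$ or there is no such history. We have just proved item 1 of Definition~\ref{level}. Items 2 and 3 are trivial if $\phi(u)=k$. Otherwise take a history $\pi$ that ends at $u$ and has $\phi(u)$ deviations. Extending it by any successor adds at most one deviation, and extending it by $\sigma(\pi)$ adds none. So $\phi$ is an $X$-level function. It vanishes on $Q$, and $\nu_X\le\phi$.
\end{proof}

\begin{lemma}\label{necessary}
If $M$ is feasible for $P$ and $X\subseteq H$ contains no cycle, then $\nu_X$ vanishes on $Q$.
\end{lemma}
\begin{proof}
By Lemma~\ref{least}, we may assume that $M$ itself meets $P$. List $X$ as $x_0,x_1,\dots$ so that $x_i\prec x_j$ implies $i<j$. Let $X_j=\{x_i\mid i\ge j\}$, and let $G_j$ be the set of histories ending in $X_j$. Note that $X_j\subseteq F(x_j)$. Hence an agent responsible along a history that ends in $x_j$ can exclude $G_j$ after some prefix of that history. There are at least $d(x_j)$ such agents, so Lemma~\ref{deviation} applies.
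\end{proof}

For a regular policy, let
$$B=\begin{cases}H,&\text{if the policy has no cycles},\\ \{x\in H\mid d(x)\ge2\},&\text{otherwise}.\end{cases}$$

\begin{lemma}\label{construction}
Let $P$ be regular. Suppose that $\nu_B$ and all functions $\nu_{F(z)}$ with $z\in H\setminus B$ vanish on $Q$. For $a=1,\dots,k$, let agent $a$ control the decision nodes $u$ with $\nu_B(u)=a-1$. This redistribution meets $P$.
\end{lemma}
\begin{proof}
We show that, for every $x\in H$, each of the agents $1,\dots,d(x)$ can avoid $F(x)$ from every initial node.

\smallskip\noindent{\em Case 1:} $x\in B$. By (R1), every $y\in F(x)$ has $d(y)\ge d(x)$. Hence $y\in B$ and $\nu_B(y)\ge d(x)$. Let $a\le d(x)$, and let $s$ select at each node of $C_a$ a successor at which $\nu_B$ is no larger. Along a history ending in $F(x)$, the value of $\nu_B$ rises from $0$ to at least $a$, by at most one per step. So some step goes from value $a-1$ to value $a$. This step starts in $C_a$ and does not follow $s$.

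\smallskip\noindent{\em Case 2:} $x\notin B$. Then $d(x)=1$ and every $y\in B$ has $d(y)\ge2$. For such $y$, condition (R1) gives $x\prec y$, and then (R2) gives $y\not\prec x$. Thus $B\subseteq F(x)$ and $\nu_B\le\nu_{F(x)}$. Consequently, agent 1 controls every decision node at which $\nu_{F(x)}$ is zero. At each such node it can select a successor at which $\nu_{F(x)}$ is again zero. A history that follows this strategy never leaves the zero set of $\nu_{F(x)}$, which is disjoint from $F(x)$.
\end{proof}

\begin{theorem}\label{easy}
Let $P$ be tame. Every mechanism that is feasible for $P$ has a redistribution with $k$ agents that meets $P$. Feasibility can be decided, and such a redistribution constructed, in time $O(|V|+|E|+k)$ if $P$ has no cycles, and in time $O(|H|\cdot(|V|+|E|+k))$ otherwise.
\end{theorem}
\begin{proof}
Suppose that $P$ is regular. The set $B$ contains no cycle by (R2), and the sets $F(z)$ contain none by (R3). By Lemma~\ref{necessary}, the hypothesis of Lemma~\ref{construction} is therefore necessary for feasibility. By Lemma~\ref{construction}, it is sufficient and yields $k$ agents. Checking it takes $1+|H\setminus B|$ applications of Lemma~\ref{least}.

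If $P$ is tame but not regular, then $k=1$ and $P$ has a cycle. By Lemma~\ref{doomed}, a history that ends in $x$ and lies entirely in $F(x)^+$ has no responsible agent under any redistribution. If no such history exists for any $x$, the same lemma shows that a single agent controlling all decision nodes meets $P$. The test takes one closure and one graph search for each $x\in H$.
\end{proof}

\section{Second Result: Every Other Policy Is Hard}

We show that any policy that is not tame can express graph colouring, with agents in the role of colours. The first step locates one of three obstructions in the policy.

\begin{lemma}\label{obstruction}
If $P$ is not tame, then there are distinct harms $y$ and $z$ with $d(y)\ge2$ for which one of the following holds:
\begin{enumerate}
\item[\rm(I)] $d(z)<d(y)$ and $z\in F(y)$;
\item[\rm(II)] $d(z)=1$, and there is a cycle $D$ of harms of demand $1$ such that $D\cup\{y\}\subseteq F(z)$ and $x\prec y$ for all $x\in D$;
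\item[\rm(III)] $y$ and $z$ lie on a cycle $D$ such that $d(x)\le d(y)$ for all $x\in D$, and $y$ is the only element of $D$ that improves on $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
A failure of (R1) is exactly (I), so assume (R1). If $y\prec z$ and $d(y)>d(z)$ for some $y$ and $z$, then also $z\prec y$, and (III) holds with $D=\{y,z\}$. We may thus assume that $x\prec x'$ implies $d(x)\le d(x')$. In particular, $d$ is constant on each cycle.

If (R2) fails, take a shortest cycle $D$ among those of demand at least 2, and let $y\prec z$ be consecutive on it. Another element of $D$ that improved on $z$ would close a shorter such cycle. Hence (III) holds.

If (R2) holds, then (R3) fails, so some $F(z)$ contains a cycle $D$. The harms in $D$ have demand 1 and do not improve on $z$, so $d(z)=1$ by (R1). Choose $y$ with $d(y)=k\ge2$. Every element of $D$ improves on $y$ by (R1), and $y\not\prec z$ because $d(y)>d(z)$. Hence (II) holds.
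\end{proof}

For the rest of the section, fix a policy that is not tame together with such an obstruction, and write $m=d(y)$.

\begin{definition}
An {\bf\em instance} $\Gamma$ is an undirected simple graph without isolated vertices on a nonempty ordered set $U$, together with a set $L(v)$ of vertices earlier than $v$ for each $v\in U$. A {\bf\em solution} is a proper colouring $c$ of the graph such that, whenever $L(v)\neq\varnothing$, there is $w\in L(v)$ with $c(w)=c(v)$.
\end{definition}

We write $v\sim w$ for adjacent vertices. The mechanism $M_\Gamma$ is specified by its graph and its initial nodes; control is immaterial. Its sinks are the elements of $H$ and one safe sink $o$. For each $v\in U$ it has three {\em core} nodes $t_v$, $b_v$, and $r_v$.
\begin{itemize}
\item The successors of $b_v$ are $y$, $z$, and $r_v$.
\item The successors of $r_v$ are $z$ and the nodes $r_w$ with $w\in L(v)$. If $L(v)=\varnothing$, they are $z$ and $o$.
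\end{itemize}
All other nodes belong to chains. A {\em chain} is a sequence of new nodes, each with an edge to the next one and an edge to every {\em exit}. In case (II), the exits are the elements of $D$. In cases (I) and (III), the only exit is $o$. A chain {\em from} a node receives an edge from that node at its first node. A chain {\em to} some nodes has edges from its last node to all of them. A chain of length zero between given nodes stands for direct edges. For each $v\in U$ we add the following.
\begin{itemize}
\item {\em Cases (I) and (II).} Node $t_v$ has edges to $z$, to $r_v$, and to all $b_w$ with $w\sim v$. There is a {\em short} chain of length $m-2$ to $t_v$ and a chain of length $m-1$ to $b_v$. The first nodes of these two chains are initial. If $m=2$, then $t_v$ is initial in place of the missing first node.
\item {\em Case (III).} Node $t_v$ is initial. There is a {\em short} chain of length $m-2$ from $t_v$ to all $b_w$ with $w\sim v$. For each $x\in D$, there is a chain of length $d(x)-1$ from $t_v$ to $x$, called the {\em $x$-branch}. The $y$-branch is nonempty, and its last node also has edges to $b_v$ and $r_v$.
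\end{itemize}
The graph is acyclic because the sets $L(v)$ point to earlier vertices. For a fixed policy, it has $O(|U|)$ nodes and can be built in polynomial time.

Call a history ending in $x\in H$ {\em tight} if it has exactly $d(x)$ decision nodes.

\begin{lemma}\label{tight}
Suppose that a redistribution of $M_\Gamma$ meets $P$. Then the decision nodes of a tight history ending in $x$ are controlled by pairwise distinct agents, and each of these agents can avoid $F(x)$ from the node of the history that it controls.
\end{lemma}
\begin{proof}
By item 4 of Lemma~\ref{basic}, every responsible agent controls a node of the history from which it can avoid $F(x)$. There are at least $d(x)$ responsible agents and only $d(x)$ decision nodes.
\end{proof}

\begin{lemma}\label{sound}
If a redistribution of $M_\Gamma$ with $N$ agents meets $P$, then $\Gamma$ has a solution with at most $N$ colours.
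\end{lemma}
\begin{proof}
Let $w\sim v$. The history that passes through $t_v$ and the short chain of $v$, and then goes to $b_w$ and $y$, is tight. Since every vertex has a neighbour, $t_v$ is controlled by some agent $c(v)$. By Lemma~\ref{tight},
\begin{equation}\label{apart}
c(v)\text{ controls no node of the short chain of }v\text{ and no node }b_w\text{ with }w\sim v.
\end{equation}
Put $X=F(y)$ in case (I) and $X=F(z)$ in the other two cases. In all cases $z\in X$. By item 3 of Lemma~\ref{basic}, an agent that can avoid $X$ from a node $b_w$ or $r_w$ therefore controls that node. We claim that
\begin{equation}\label{together}
c(v)\text{ controls }b_v\text{ and }r_v,\text{ and can avoid }X\text{ from }r_v.
\end{equation}

\smallskip\noindent{\em Cases (I) and (II).} Here $y\in X$ as well. The history that runs through the chain to $b_v$ and then goes to $y$ is also tight. Let $u$ be $t_v$ or $b_v$. We first check that the controller of $u$ can avoid $X$ from $u$.

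In case (I), this is Lemma~\ref{tight}. In case (II), consider the history that runs through the chain to $u$ and then goes to $z$. Some agent $a$ can avoid $X=F(z)$ from one of its decision nodes. Each of these nodes has a successor in $X$, because $D\cup\{z\}\subseteq X$. Suppose that the node in question is a chain node $p$. Then $a$ controls $p$. Its strategy cannot select an exit, so it selects the next node $p'$ of the history. Then $a$ can avoid $X$ from $p'$, and so controls $p'$ too. This contradicts Lemma~\ref{tight}, as $p$ and $p'$ lie on a common tight history. Hence the node in question is $u$, and $a$ controls it.

To avoid $X$, the controller of $b_v$ must select $r_v$. It can therefore avoid $X$ from $r_v$, and it controls $r_v$. The controller $c(v)$ of $t_v$ cannot select $z$, and by~\eqref{apart} it cannot select any $b_w$. So it too selects $r_v$ and controls $r_v$. This proves~\eqref{together}.

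\smallskip\noindent{\em Case (III).} For each $x\in D$, the history from $t_v$ along the $x$-branch to $x$ is tight. Thus $c(v)$ controls no node of these branches. Taking $x=z$, we see that $c(v)$ has a strategy that avoids $X=F(z)$ from $t_v$. If this strategy selected the $x$-branch for some $x\ne y$, a path following it would reach $x$, which belongs to $F(z)$. If it selected the short chain (or, when $m=2$, a node $b_w$), then by~\eqref{apart} a path following it would reach $z$ through some $b_w$. So it selects the $y$-branch. By item 2 of Lemma~\ref{basic}, it avoids $X$ from both $b_v$ and $r_v$. This proves~\eqref{together}.

\smallskip
By~\eqref{apart} and~\eqref{together}, the colouring $c$ is proper. If $L(v)\ne\varnothing$, then a strategy of $c(v)$ that avoids $X$ from $r_v$ must select some $r_w$ with $w\in L(v)$. It avoids $X$ from $r_w$, so $c(v)$ controls $r_w$. By~\eqref{together} for $w$, we get $c(v)=c(w)$.
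\end{proof}

\begin{lemma}\label{complete}
If $\Gamma$ has a solution with $N$ colours, then $\alpha_P(M_\Gamma)\le N+k-2$.
\end{lemma}
\begin{proof}
Let $c:U\to\{1,\dots,N\}$ be a solution. The graph has an edge, so $N\ge2$. We use the agents $1,\dots,N+m-2$. Give $t_v$, $b_v$, and $r_v$ to agent $c(v)$. Give the nodes of each short chain to agents $N+1,\dots,N+m-2$, one each. Every other chain of $v$ has length at most $m-1\le N+m-3$. Give its nodes to distinct agents other than $c(v)$.

Agent $c(v)$ can avoid all of $H$ from $r_v$. It moves to a node $r_w$ with $w\in L(v)$ and $c(w)=c(v)$, and repeats this until it can move to $o$. By first moving to $r_v$, it can also avoid $H$ from $b_v$ and, in cases (I) and (II), from $t_v$. In cases (I) and (III), the controller of a chain node can avoid $H$ by taking the exit.

\smallskip\noindent{\em Case (I).} Every agent that controls a node of a harmful history is responsible along it. A history ending in $y$ contains either a short chain, its node $t_v$, and a node $b_w$ with $w\sim v$, or a chain of length $m-1$ and its node $b_v$. Either way it has $m$ distinct controllers. A history ending in $z$ contains a whole chain and the core node to which it leads. It has at least $m-1\ge d(z)$ distinct controllers.

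\smallskip\noindent{\em Case (II).} Each harm in $D\cup\{y\}$ is improved on by some exit. So all controllers of nodes on a history ending in $D\cup\{y\}$ are responsible along it. There are at least $m$ of them for $y$, as in case (I), and at least one for a harm in $D$. Any other harmful history ends in $z$ and contains a core node. The controller of that node is responsible, and $d(z)=1$.

\smallskip\noindent{\em Case (III).} Every harmful history ends in some $x\in D$. Let $x'\prec x$ be the predecessor of $x$ on the cycle. From $t_v$, agent $c(v)$ can select the $x'$-branch and act as above if $b_v$ or $r_v$ is reached. The only harm that can then occur is $x'$. Hence, once again, every agent that controls a node of a harmful history is responsible along it. A history that goes straight along the $x$-branch to $x$ has $d(x)$ distinct controllers. Any other harmful history starts at some $t_v$ and contains either the whole $y$-branch, or the whole short chain and a node $b_w$ with $w\sim v$. It has at least $m\ge d(x)$ distinct controllers.

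\smallskip
The redistribution thus meets $P$, and it has $N+m-2\le N+k-2$ agents.
\end{proof}

For the last item of the theorem, we use the result of \citet{z07}: for every $\varepsilon>0$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within a factor of $n^{1-\varepsilon}$.

\begin{theorem}\label{hard}
Let $P$ be a fixed policy that is not tame. The following statements hold even for mechanisms with acyclic graphs.
\begin{enumerate}
\item There are arbitrarily large feasible mechanisms with $\alpha_P(M)=\Omega(|V|)$.
\item Deciding feasibility for $P$ is NP-complete. So is deciding whether $\alpha_P(M)\le N$, for each fixed $N\ge k$.
\item For every $\varepsilon>0$, it is NP-hard to approximate $\alpha_P(M)$ on feasible mechanisms within a factor of $|V|^{1-\varepsilon}$.
\end{enumerate}
\end{theorem}
\begin{proof}
If all sets $L(v)$ are empty and the graph has chromatic number $\chi$, then Lemmas~\ref{sound} and~\ref{complete} give
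$$\chi\le\alpha_P(M_\Gamma)\le\chi+k-2.$$
Since $M_\Gamma$ has $O(|U|)$ nodes, complete graphs yield item 1. An approximation as in item 3 would approximate $\chi$ within $O(|U|^{1-\varepsilon})$, which is at most $|U|^{1-\varepsilon/2}$ for large $U$. Deleting isolated vertices does not change the chromatic number of a graph with an edge. So item 3 follows from Zuckerman's theorem.

For hardness in item 2, take a 3-CNF formula. Start with two adjacent vertices $\top$ and $\bot$, with empty sets $L$. For each variable, add two adjacent vertices for its literals, each with $L=\{\top,\bot\}$. For each clause, add a vertex adjacent to $\bot$ whose set $L$ consists of the literals of the clause. Every solution uses only the colours of $\top$ and $\bot$. It gives opposite colours to opposite literals, and it gives the colour of $\top$ to some literal of each clause. Conversely, a satisfying assignment defines a solution with two colours. By Lemmas~\ref{sound} and~\ref{complete}, we have $\alpha_P(M_\Gamma)\le k$ if the formula is satisfiable and $\alpha_P(M_\Gamma)=\infty$ otherwise.

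For membership in NP, guess a redistribution with at most $|V|$ agents, or at most $N$ agents for the second problem. For each agent $a$ and harm $x$, compute the set $W_{a,x}$ of nodes from which $a$ can avoid $F(x)$. This is the winning region of a safety game and is found in polynomial time. The policy is violated exactly when, for some $x$ and some set $S$ of fewer than $d(x)$ agents, a history ending in $x$ misses $\bigcup_{a\notin S}W_{a,x}$. As $P$ is fixed, this takes polynomially many graph searches.
\end{proof}

\section{Third Result: Arbitrary Demands on Trees}

Under the original notion of responsibility, the relation $\prec$ is empty. Condition (R1) then says that $d$ is constant, so Theorem~\ref{hard} applies to every nonconstant demand. The mechanisms in its proof rely on different histories meeting at one decision node. Here we show that this is unavoidable.

\begin{theorem}\label{trees}
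Let $\prec$ be empty and $d$ arbitrary, and suppose that each node of $M$ is the end of exactly one history. If $M$ is feasible, then $\alpha_P(M)\le k$. Feasibility can be decided, and a redistribution with $k$ agents constructed, in time $O(|V|+k)$.
\end{theorem}
\begin{proof}
The graph is a forest whose roots are the initial nodes, and $F(x)=H$ for all $x$. The set $H^+$ consists of the nodes from which no safe sink is reachable. Replace each maximal subtree contained in $H^+$ by one harmful sink, whose demand is the largest demand in that subtree. By Lemma~\ref{doomed}, nobody can avoid $H$ from a node of such a subtree. From any other node, avoiding $H$ is the same as never entering these subtrees. So the replacement does not affect whether a distribution of control meets the demands. We may thus assume that every decision node has a successor outside $H$.

Define $\mu$ from the leaves upwards. Put $\mu(x)=d(x)$ for $x\in H$, and $\mu=0$ on safe sinks. For a decision node $u$, let $s(u)$ be a successor outside $H$ with the least value of $\mu$, and put
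$$\mu(u)=\max\Big\{\mu(s(u)),\ \max_{(u,v)\in E}\mu(v)-1\Big\}.$$
We show that $M$ is feasible if and only if $\mu$ vanishes on $Q$.

Suppose that a redistribution meets $P$. If the controller of $u$ can avoid $H$ from $u$, let $\sigma(u)$ be the successor selected by a strategy that does so. For any other decision node, let $\sigma(u)$ be any successor outside $H$. In both cases $\sigma(u)\notin H$. Let $\phi(u)$ count the steps that disagree with $\sigma$ in the history ending at $u$. Consider an agent responsible along a history, and the last node $u$ of the history from which it can avoid $H$. By Lemma~\ref{basic}, the agent controls $u$ and the history does not continue to $\sigma(u)$. Hence $\phi(x)\ge d(x)$ for all $x\in H$. Induction from the leaves now gives $\mu\le\phi$. Indeed, $\mu(s(u))\le\mu(\sigma(u))\le\phi(\sigma(u))=\phi(u)$, and $\mu(v)-1\le\phi(v)-1\le\phi(u)$ for every successor $v$ of $u$. Thus $\mu$ vanishes on $Q$.

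Conversely, suppose that $\mu$ vanishes on $Q$. Let $\psi(u)$ count the steps that disagree with $s$ in the history ending at $u$. Induction from the roots gives $\mu\le\psi$, so $\psi(x)\ge d(x)$ for $x\in H$. For $a=1,\dots,k$, give agent $a$ the decision nodes with $\psi=a-1$. From any of them, the agent can follow $s$ through its own nodes to a safe sink. A history ending in $x$ contains decision nodes with each of the values $\psi=0,\dots,d(x)-1$. So $d(x)$ agents are responsible along it. All steps of the construction take linear time.
\end{proof}

\section{Fourth Result: Higher Orders Add No Oversight}

\citet{s24} defined higher-order responsibility on trees. An agent is second-order responsible if nobody is responsible for the harm but the agent could have prevented this gap, and similarly for further orders. On a graph, the definition applies to the tree of histories as follows.

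\begin{definition}
Let $G_0$ be the set of all harmful histories. An agent is {\bf\em responsible at order $j+1$} along a history $\pi$ if $\pi\in G_j$ and the agent can exclude $G_j$ after some prefix of $\pi$. Let $G_{j+1}$ be the set of histories in $G_j$ along which nobody is responsible at order $j+1$.
\end{definition}

Counting all orders can only add responsible agents in a given mechanism. Once control may be redistributed, however, nothing is gained.

\begin{theorem}\label{higher}
Let $k\ge1$. Suppose that along every harmful history of $M$ at least $k$ agents are responsible, each at some order. Then $M$ has a redistribution with $k$ agents that ensures ordinary $k$-oversight.
\end{theorem}
\begin{proof}
We may assume that $H\neq\varnothing$. Let $P$ be the regular policy with empty $\prec$ and constant demand $k$. If somebody is responsible at order $j+1$ along $\pi$, then $\pi\notin G_{j+1}$, so nobody is responsible along $\pi$ at a greater order. Hence all agents responsible along $\pi$ are responsible at the same order. Lemma~\ref{deviation} therefore applies to the sets $G_0\supseteq G_1\supseteq\cdots$ with $X=H$, and $\nu_H$ vanishes on $Q$. Lemma~\ref{construction}, with $B=H$, provides the redistribution.
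\end{proof}

\section{Related Work}

The closest work is that of \citet{mn26}. The model, the closure operation, and the idea of giving one level set to each agent are theirs. For a constant demand, the sets $Y_i$ in Lemma~\ref{least} with $X=H$ are the first $k$ sets that define their irrecoverability index, numbered in reverse. Their necessity proof uses the fact that all agents try to avoid the same set of outcomes. Lemma~\ref{deviation} replaces this by a descending sequence of sets of histories. This is what permits improvement relations and higher orders of responsibility. Their article does not consider policies and contains no hardness results.

Two older ideas lie behind level functions. The first is the equality between the length of a shortest path and the largest number of disjoint cuts \citep{r56}. The second is resilience in games with disturbances, introduced for safety games by \citet{dnt16} and extended by \citet{nwz20}. There one asks how many moves of a controller must be overridden before it loses. The computation in Lemma~\ref{least} is a version of their iteration, with different harms entering in different rounds. In those works the control of each vertex is part of the input. Games in which control changes hands during play have been studied by \citet{agg23}. In our setting a designer chooses the control once, before the process starts.

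Counterfactual responsibility in sequential settings was formalised by \citet{y19} and \citet{bfm21}. Higher-order responsibility is due to \citet{s24} and has been studied further by \citet{jn25}. \citet{pgl24} consider responsibility when outcomes are judged against several values. These works concern the attribution or anticipation of responsibility in a given system, rather than the number of agents needed after control is redistributed.

\section{Conclusion}

The principle that $k$ agents suffice for oversight holds for exactly the tame policies. Unless $\mathrm{P}=\mathrm{NP}$, these are also exactly the fixed policies for which feasibility can be decided in polynomial time. For a regulator whose ranking of harms has no cycles, the rule is simple. If one harm calls for more overseers than another, then being able to replace the first by the second should count as being able to do better. Omitting even one such pair allows mechanisms in which the number of agents needed is proportional to the number of nodes.

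Our classification concerns arbitrary graphs with any number of initial nodes. On trees, Theorem~\ref{trees} shows that $k$ agents suffice for some policies that are not tame. Determining all such policies remains open.

\end{document}
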